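\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathcal R}
\newcommand{\Cl}{\mathcal C_\delta(L_C)}

\title{A Short Proof of Approximate Equilibrium for\\ Interval Communities in Discrete Information Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Marbach's model of an information network, finitely many producers and consumers of content are evenly spaced on a circle of topics and choose among communities. His main theorem states that, if some content is worth its cost, then cutting the circle into suitably short equal intervals gives an $\epsilon$-equilibrium for every sufficiently dense population. We give a short, self-contained proof under the original assumptions. It folds any two communities onto one interval and then takes a limit of Riemann sums. We bound the gain from a deviation both relative to the agent's utility and after scaling by the spacing of the agents. The scaled bound is the one that the original proof reaches. Some normalization is necessary: with the unscaled inequality displayed in the original definition, we show that the statement fails for every admissible interval length.
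\end{abstract}

\section{Introduction}

Members of an information network exchange content, and they group into communities to find content that suits them. Marbach~\cite{continuous,ita} modeled this as a game on a circle of topics. For a continuum of agents, he showed that a partition of the circle into suitable equal intervals is a Nash equilibrium. In~\cite{discrete} he turned to finite, evenly spaced populations. The main theorem there, Proposition~1, states that such a partition is an $\epsilon$-equilibrium once the population is dense enough.

The proof in~\cite{discrete} imports the equilibrium theorem of~\cite{continuous}, along with continuity, monotonicity and differentiability properties of the optimal content types. It then transfers the equilibrium to the finite population through a chain of approximation lemmas.

Our contribution is a proof that needs none of these results. It has two steps.
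\begin{enumerate}
\item \emph{Folding.} Any two communities can be laid on top of each other by a map that increases no distance. The map leaves the utility of a member unchanged, and it can only raise the utility of a visitor.
\item \emph{A common limit.} All dense communities on one interval offer nearly the same scaled utilities, because these are Riemann sums for the same integrals.
\end{enumerate}
It follows that no agent gains much by moving.

The statement of the theorem needs one correction. Utilities grow in proportion to the population, so one has to say on what scale a gain is small. The text of~\cite{discrete} speaks of an improvement by a factor $\epsilon$, and its proof bounds the gain multiplied by the spacing of the agents. Its displayed definition, however, bounds the unscaled gain. We prove the theorem in both the relative and the scaled sense, with the original hypotheses and quantifiers. We do not prove it in the unscaled sense, because that version is false (Proposition~\ref{prop:unscaled}).

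Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model}--\ref{sec:interval} set out the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusions} concludes. The complete proof of the main theorem is in Appendices~\ref{app:fold}--\ref{app:main}. The last two appendices concern unscaled gains.

\section{Related Work}\label{sec:related}

The closest work is~\cite{continuous,discrete}, to which the model and the theorem are due. The idea of approximating discrete utilities by their continuous counterparts comes from~\cite{discrete}, and the uniqueness of the optimal content type in the continuum was shown in~\cite{continuous}. Our Lemma~\ref{lem:limit} is a short, independent derivation of the part of that analysis which we need. The main difference is Lemma~\ref{lem:fold}. It compares two finite communities directly, so we never study how utilities vary around the circle. We neither use nor reprove Propositions~2--7 of~\cite{discrete}, which describe the internal shape of a community.

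Later work by Li, Carrington and Marbach~\cite{exclusion}, building on~\cite{carrington}, studies stability and social exclusion. It assumes a continuum of agents, a piecewise linear interest function and a constant ability function, so it does not cover the theorem considered here.

Our tools are classical. Folding is a relative of the reflection argument known as polarization, or two-point symmetrization~\cite{BT,BS}. The compactness argument for maximizers in Lemma~\ref{lem:limit} is the one behind Berge's maximum theorem~\cite{berge}. We prove both in the form in which we use them.

\section{Mathematical Model}\label{sec:model}

We recall the model of~\cite{discrete}. Content types are points of the circle $\R=[-L,L)$, with distance
\[
d(x,y)=\min\{|x-y|,\,2L-|x-y|\}.
\]
Each agent is identified with a point of $\R$, its center of interest. An item of type $x$ made by producer $z$ is relevant with probability $g(d(x,z))$. A relevant item interests consumer $y$ with probability $f(d(x,y))$. Reading an item costs $c\ge0$, so its net value is
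\[
u(x,z,y)=g(d(x,z))\,f(d(x,y))-c .
\]
Throughout, we make the assumption of~\cite{discrete}.

\begin{assumption}\label{ass}
The function $f:[0,L]\to[0,1]$ is strictly decreasing and $C^3$, with $f'(0)<0$ and with $f''<0$ on $[0,b]$ for some $b\in(0,L]$. The function $g:[0,L]\to[0,1]$ is non-increasing, is strictly concave and $C^2$ on its support, and satisfies $g(0)>0$ and $g'(0)=0$.
\end{assumption}

The support of $g$ is thus an interval $[0,a]$ with $a>0$. In particular $g$ is upper semicontinuous, so all maxima over content types below are attained. Also, $f>0$ on $[0,L)$.

\section{Agent Population Model}\label{sec:agents}

The consumers form a finite set of equally spaced points around $\R$, with spacing $\delta_d$. The producers form another such set, with spacing $\delta_s$. The offsets of the two grids are arbitrary.

\subsection{Community Structure}

A community structure consists of a finite family of communities and an allocation for each agent. Consumer $y$ gives a rate $\alpha_C(y)\ge0$ to each community $C$, with total at most $E_p\in(0,1]$. Producer $z$ gives each $C$ a non-negative measure $\beta_C(\cdot|z)$ on content types, with total mass over all communities at most $E_q>0$. Their utility rates are
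\begin{align*}
U^{(d)}(y)&=\sum_C\sum_z\alpha_C(y)\int_\R u(x,z,y)\,\beta_C(dx|z),\\
U^{(s)}(z)&=\sum_C\sum_y\alpha_C(y)\int_\R u(x,z,y)\,\beta_C(dx|z).
\end{align*}
Let $\bar U^{(d)}(y)$ and $\bar U^{(s)}(z)$ be the largest utilities that these agents can reach by changing only their own allocations.

\subsection{$\epsilon$-Equilibrium}

A consumer's utility is a sum over producers, and a producer's utility is a sum over consumers. Their natural scales are therefore $1/\delta_s$ and $1/\delta_d$.

\begin{definition}\label{def:eq}
A community structure is an \emph{$\epsilon$-equilibrium} if all utilities are positive and every consumer $y$ and producer $z$ satisfy both the scaled bounds
\begin{equation}\label{eq:scaled}
\delta_s\big(\bar U^{(d)}(y)-U^{(d)}(y)\big)<\epsilon,\qquad
\delta_d\big(\bar U^{(s)}(z)-U^{(s)}(z)\big)<\epsilon,
\end{equation}
and the relative bounds
\begin{equation}\label{eq:relative}
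\bar U^{(d)}(y)<(1+\epsilon)\,U^{(d)}(y),\qquad
\bar U^{(s)}(z)<(1+\epsilon)\,U^{(s)}(z).
\end{equation}
\end{definition}

Condition~\eqref{eq:relative} corresponds to the verbal definition in Section~4.3 of~\cite{discrete}, and to the term ``$\epsilon$-relative Nash equilibrium'' in its last appendix. Condition~\eqref{eq:scaled} is the estimate derived in that appendix. The displayed definition in~\cite{discrete} asks instead for
\begin{equation}\label{eq:unscaled}
\bar U^{(d)}(y)-U^{(d)}(y)<\epsilon,\qquad \bar U^{(s)}(z)-U^{(s)}(z)<\epsilon .
\end{equation}
The proof there passes from~\eqref{eq:scaled} to~\eqref{eq:unscaled} in its last lines by dropping the factor $\delta_s$. Proposition~\ref{prop:unscaled} shows that~\eqref{eq:unscaled} cannot be obtained by any argument.

\section{Discrete Interval Community Structure $\Cl$}\label{sec:interval}

We write $\ell=2L_C$ for the length of a community. As in~\cite{discrete}, we require $\ell<L$. Intervals of this length partition $\R$ only if $L_C=L/K$ for an integer $K\ge3$, and we call such $L_C$ \emph{admissible}. For other values the class below would be empty. We always take $\delta\le L_C$, so that every interval contains agents of both kinds.

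\begin{definition}
The class $\Cl$ consists of all structures with $\delta_d,\delta_s<\delta$ that arise as follows. The circle is partitioned into intervals of length $\ell$. The consumers $C_d$ and producers $C_s$ in each interval form a community $C$. Each $y\in C_d$ gives its whole rate $E_p$ to $C$. Each $z\in C_s$ gives its whole rate $E_q$ to $C$ and to a single type
\[
x(z)\in\arg\max_{x\in\R}\sum_{y\in C_d}u(x,z,y).
\]
Ties may be broken arbitrarily.
\end{definition}

For a community $C$ of such a structure and for arbitrary $y,z\in\R$, put
\[
F^{(d)}_C(y)=\sum_{z'\in C_s}u(x(z'),z',y),\qquad
F^{(s)}_C(z)=\max_{x\in\R}\sum_{y'\in C_d}u(x,z,y').
\]
An agent's utility is linear in its own allocation. Hence, for a member $w$ of $C$ of either kind, and with the corresponding superscript understood,
\begin{equation}\label{eq:best}
U(w)=E_pE_q\,F_C(w),\qquad
\bar U(w)=E_pE_q\max\Big\{0,\ \max_{C'}F_{C'}(w)\Big\}.
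\end{equation}

\section{Results}\label{sec:results}

Our main result is Proposition~1 of~\cite{discrete}, with gains measured as in Definition~\ref{def:eq} and with an explicit condition on $L_C$.

\begin{prop}\label{prop:main}
Let Assumption~\ref{ass} hold and let $f(0)g(0)>c$. Then there is an admissible $L_C$ with
\begin{equation}\label{eq:LC}
0<2L_C<\min\{b,L\}\qquad\text{and}\qquad f(2L_C)\,g(2L_C)>c .
\end{equation}
For every such $L_C$ and every $\epsilon>0$, there is a $\delta>0$ such that all structures in $\Cl$ are $\epsilon$-equilibria, in both the scaled sense~\eqref{eq:scaled} and the relative sense~\eqref{eq:relative}.
\end{prop}

There is no restriction on the offsets of the grids or on the ratio $\delta_d/\delta_s$. The next result explains why gains have to be normalized.

\begin{prop}\label{prop:unscaled}
Let Assumption~\ref{ass} hold. For every admissible $L_C$ there is an $\epsilon_0>0$ such that, for every $\delta>0$, some structure in $\Cl$ has a producer $z$ with
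\[
\bar U^{(s)}(z)-U^{(s)}(z)\ge\epsilon_0 .
\]
\end{prop}

So the statement with~\eqref{eq:unscaled} is false for all $f$, $g$ and $c$ allowed by the model, whenever the class is non-empty. The cause is that a producer on a boundary may be slightly closer to the consumers of the neighboring community than to its own. If the grids are centered, no gain is possible at all.

\begin{prop}\label{prop:exact}
Let Assumption~\ref{ass} hold, and let $L_C$ be admissible and satisfy~\eqref{eq:LC}. Consider a structure in $\Cl$ in which, for some integers $n_d$ and $n_s$, the consumers of each interval lie at the midpoints of its $n_d$ equal parts, and the producers at the midpoints of its $n_s$ equal parts. This structure is an exact Nash equilibrium.
\end{prop}

\section{Conclusions}\label{sec:conclusions}

Short equal intervals form an approximate equilibrium, in the scaled and relative senses, for two separate reasons. Values decrease with distance, so a foreign community is never better than its folded copy placed at home. In the dense limit each producer has a unique best content type, so this copy is almost the same as the home community. The argument uses no derivatives of $f$ or $g$, and it does not use the concavity of $f$.

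\appendix

\section{Properties of Folded Communities}\label{app:fold}

In this appendix we move two communities onto the interval $[0,\ell]$. We regard this interval as an arc of $\R$. Since $\ell<L$, the distance on it is $|x-y|$.

A \emph{$\tau$-grid} is an arithmetic progression in $[0,\ell]$ with step $\tau$ whose first and last terms are within $\tau$ of $0$ and $\ell$, respectively. A \emph{standard community} $B$ consists of a $\delta_d$-grid $B_d$, a $\delta_s$-grid $B_s$, and, for each $z\in B_s$, a type $\xi(z)$ that maximizes $\sum_{y\in B_d}u(\cdot,z,y)$ over $[0,\ell]$. For $y,z\in[0,\ell]$, put
\[
F^{(d)}_B(y)=\sum_{z'\in B_s}u(\xi(z'),z',y),\qquad
F^{(s)}_B(z)=\max_{x\in[0,\ell]}\sum_{y'\in B_d}u(x,z,y').
\]

Take two distinct communities $C,C'$ of a structure in $\Cl$, and let $I,I'$ be the closures of their intervals. Two closed arcs lie between $I$ and $I'$, and each may be a single point. Call one of them $A$, and define the \emph{fold}
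\[
\varphi:\R\to[0,\ell],\qquad \varphi(x)=\min\{d(x,A),\,\ell\}.
\]
If $x\in I$ is at distance $t$ from the endpoint of $I$ in $A$, then $\varphi(x)=t$, because the other route to $A$ crosses all of $I'$. So $\varphi$ maps $I$ isometrically onto $[0,\ell]$, and likewise $I'$. Moreover, $\varphi$ is $1$-Lipschitz. As $f$ and $g$ are non-negative and non-increasing, this gives
\begin{equation}\label{eq:fold}
u(x,z,y)\le u(\varphi x,\varphi z,\varphi y),\qquad x,y,z\in\R .
\end{equation}
Let $\varphi C$ have consumers $\varphi(C_d)$, producers $\varphi(C_s)$ and types $\xi(\varphi z)=\varphi(x(z))$. Define $\varphi C'$ in the same way.

\begin{lemma}\label{lem:fold}
$\varphi C$ is a standard community. For each of the superscripts $(d)$ and $(s)$,
\[
F_C(w)\le F_{\varphi C}(\varphi w),\qquad w\in\R,
\]
with equality if $w\in C_d$ or $w\in C_s$, respectively. The same holds for $C'$.
\end{lemma}

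\begin{proof}
The sets $\varphi(C_d)$ and $\varphi(C_s)$ are grids because $\varphi$ is an isometry on $I$. Both inequalities follow by applying~\eqref{eq:fold} to each term. For $z\in C_s$ we have
\begin{align*}
F^{(s)}_C(z)=\sum_{y\in C_d}u(x(z),z,y)
&\le\sum_{y\in C_d}u\big(\varphi(x(z)),\varphi z,\varphi y\big)\\
&\le\max_{t\in[0,\ell]}\sum_{y\in C_d}u(t,\varphi z,\varphi y)
=\max_{x\in I}\sum_{y\in C_d}u(x,z,y)\le F^{(s)}_C(z).
\end{align*}
Hence equality holds throughout. This proves the equality for producers. It also shows that $\varphi(x(z))$ is optimal for $\varphi z$, so $\varphi C$ is standard. Finally, the first inequality holds term by term, so
\[
u(x(z),z,y)=u\big(\varphi(x(z)),\varphi z,\varphi y\big),\qquad y\in C_d,\ z\in C_s .
\]
Summing over $z\in C_s$ gives the equality for consumers.
\end{proof}

\section{Riemann Sum Approximation}\label{app:limit}

In this appendix we show that all dense standard communities offer nearly the same scaled utilities. If $T$ is a $\tau$-grid and $h$ is a function on $[0,\ell]$ with modulus of continuity $\omega$, then
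\begin{equation}\label{eq:riemann}
\Big|\tau\sum_{t\in T}h(t)-\int_0^\ell h\Big|\le\ell\,\omega(\tau)+3\tau\max|h| .
\end{equation}
The first term accounts for the gaps between grid points, and the second for the last point and the two end pieces. For $x,z\in[0,\ell]$, define
\[
P(x)=\int_0^x f+\int_0^{\ell-x}f,\qquad
H(x,z)=\int_0^\ell u(x,z,y)\,dy=g(|x-z|)\,P(x)-c\ell .
\]

\begin{lemma}\label{lem:limit}
Suppose that $\gamma=f(\ell)g(\ell)-c>0$. There are functions $G^{(d)},G^{(s)}\ge\gamma\ell$ on $[0,\ell]$ with the following property. For every $\eta>0$ there is a $\delta>0$ such that every standard community $B$ with $\delta_d,\delta_s<\delta$ satisfies
\[
\big|\delta_sF^{(d)}_B-G^{(d)}\big|<\eta
\quad\text{and}\quad
\big|\delta_dF^{(s)}_B-G^{(s)}\big|<\eta
\qquad\text{on }[0,\ell].
\]
\end{lemma}

\begin{proof}
Since $g(\ell)>0$, the function $g$ is positive, continuous and concave on $[0,\ell]$. So $u$ is uniformly continuous on $[0,\ell]^3$, and $u\ge\gamma$ there.

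The function $P$ is positive. It is strictly concave, because $P'(x)=f(x)-f(\ell-x)$ is strictly decreasing. The function $x\mapsto g(|x-z|)$ is positive and concave, because $g$ is concave and non-increasing. Their product is therefore strictly log-concave, and $H(\cdot,z)$ has a unique maximizer $x^*(z)$ in $[0,\ell]$. Set
\[
G^{(s)}(z)=\max_{x\in[0,\ell]}H(x,z),\qquad
G^{(d)}(y)=\int_0^\ell u(x^*(z),z,y)\,dz .
\]
We show below that $x^*$ is continuous, so the integral exists. Both functions are at least $\gamma\ell$.

It suffices to prove uniform convergence along an arbitrary sequence of standard communities $B_n$, with types $\xi_n$, whose spacings tend to $0$. By~\eqref{eq:riemann},
\[
H_n(x,z):=\delta_d\sum_{y\in (B_n)_d}u(x,z,y)\longrightarrow H(x,z)
\qquad\text{uniformly on }[0,\ell]^2 .
\]
Maximizing over $x$ gives the claim for producers.

Suppose now that $z_n\to z$ and that $x_n$ maximizes $H_n(\cdot,z_n)$. Passing to the limit in $H_n(x_n,z_n)\ge H_n(x,z_n)$ shows that every limit point of $(x_n)$ maximizes $H(\cdot,z)$. Hence $x_n\to x^*(z)$. The same argument with $H$ in place of $H_n$ shows that $x^*$ is continuous. It follows that
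\[
\max_{z\in (B_n)_s}|\xi_n(z)-x^*(z)|\longrightarrow0,
\]
since otherwise a convergent subsequence of the points attaining this maximum would give a contradiction. Now use the uniform continuity of $u$, the bound $\delta_s|(B_n)_s|\le\ell+\delta_s$, and~\eqref{eq:riemann}. They give
\[
\delta_sF^{(d)}_{B_n}(y)=\delta_s\sum_{z\in (B_n)_s}u(x^*(z),z,y)+o(1)=G^{(d)}(y)+o(1),
\]
uniformly in $y\in[0,\ell]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Since $f$ and $g$ are continuous at $0$, the value $L_C=L/K$ satisfies~\eqref{eq:LC} for all large $K$. Fix an admissible $L_C$ satisfying~\eqref{eq:LC}, and let $\gamma=f(\ell)g(\ell)-c>0$. Given $\epsilon>0$, choose $\eta\in(0,\gamma\ell/2)$ such that
\[
2\eta E_pE_q<\epsilon\qquad\text{and}\qquad \frac{4\eta}{\gamma\ell}<\epsilon,
\]
and take $\delta$ from Lemma~\ref{lem:limit}.

Consider a structure in $\Cl$, a member $w$ of a community $C$, and any other community $C'$. Let $\varphi$ be a fold for the pair $C,C'$. If $w$ is a consumer, put $\tau=\delta_s$ and use the superscript $(d)$. If $w$ is a producer, put $\tau=\delta_d$ and use the superscript $(s)$. By Lemmas~\ref{lem:fold} and~\ref{lem:limit},
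\begin{align*}
\tau F_{C'}(w)&\le\tau F_{\varphi C'}(\varphi w)<G(\varphi w)+\eta,\\
\tau F_{C}(w)&=\tau F_{\varphi C}(\varphi w)>G(\varphi w)-\eta>\gamma\ell/2 .
\end{align*}
Thus $F_C(w)>0$, and $\tau F_{C'}(w)<\tau F_C(w)+2\eta$ for every $C'$. By~\eqref{eq:best}, we obtain $U(w)>0$ and
\[
\tau\big(\bar U(w)-U(w)\big)\le2\eta E_pE_q<\epsilon,\qquad
\frac{\bar U(w)-U(w)}{U(w)}\le\frac{4\eta}{\gamma\ell}<\epsilon .
\]
These are~\eqref{eq:scaled} and~\eqref{eq:relative}.
\end{proof}

\section{Proof of Proposition~\ref{prop:unscaled}}

\begin{proof}
Use the intervals $[k\ell,(k+1)\ell)$, and let $\tau=\ell/n$ for a large integer $n$. Place the consumers at the points $(i+\frac34)\tau$ and the producers at the points $i\tau$. Let $C$ and $C'$ be the communities on $[0,\ell)$ and $[-\ell,0)$. The isometry $x\mapsto\tau/2-x$ maps $C_d$ onto $C'_d$. We show that the producer at $0$, who belongs to $C$, gains a fixed amount by moving to $C'$.

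Let $x_n$ maximize $g(x)P_n(x)$ over $[0,\ell]$, where
\[
P_n(x)=\tau\sum_{y\in C_d}f(|x-y|).
\]
Lemma~\ref{lem:fold} with $A=\{0\}$ gives $\tau F^{(s)}_C(0)=g(x_n)P_n(x_n)-c\ell$.

We first bound $x_n$ away from $0$. By~\eqref{eq:riemann}, $gP_n\to gP$ uniformly on $[0,\ell]$. Since $g'(0)=0$, the right derivative of $gP$ at $0$ is $g(0)(f(0)-f(\ell))>0$. Hence there is a $\rho>0$ with
\[
\sup_{[0,2\rho]}gP<\sup_{[0,\ell]}gP,
\]
and so $x_n>2\rho$ for all large $n$. Also $g(x_n)>0$, because $g(0)P_n(0)>0$. Thus $g$ is strictly concave and non-increasing on $[0,x_n]$. It follows that $\kappa=(g(0)-g(\rho))/\rho$ is positive and that, once $\tau\le2\rho$,
\[
g(x_n-\tau/2)-g(x_n)\ge\kappa\tau/2 .
\]

Let the producer move to $C'$ and make content of type $\tau/2-x_n$. The distances from its content to the consumers are the same as before. The distance from its content to its own center falls from $x_n$ to $x_n-\tau/2$. Since $P_n\ge\ell f(\ell)$, we get
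\[
F^{(s)}_{C'}(0)-F^{(s)}_C(0)\ge\big[g(x_n-\tau/2)-g(x_n)\big]\frac{P_n(x_n)}{\tau}\ge\frac{\kappa\,\ell f(\ell)}{2}.
\]
By~\eqref{eq:best}, the gain is at least $\epsilon_0=E_pE_q\,\kappa\,\ell f(\ell)/2>0$ for all large $n$. This constant does not depend on $n$, and $\delta_d=\delta_s=\ell/n\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Let $C\ne C'$ be communities, with a fold $\varphi$. The midpoint grids are invariant under reversing $[0,\ell]$, so $\varphi C$ and $\varphi C'$ have the same consumers and the same producers.

Since $\ell<b$, the function $f$ is strictly concave and strictly decreasing on $[0,\ell]$. Hence $x\mapsto\sum_{y\in\varphi(C_d)}f(|x-y|)$ is positive and strictly concave there. As in the proof of Lemma~\ref{lem:limit}, each producer then has a unique optimal type. Therefore $\varphi C=\varphi C'$.

For every member $w$ of $C$, Lemma~\ref{lem:fold} now gives
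\[
F_{C'}(w)\le F_{\varphi C'}(\varphi w)=F_{\varphi C}(\varphi w)=F_C(w).
\]
This last value is positive, because $u>0$ on $[0,\ell]^3$ by~\eqref{eq:LC}. By~\eqref{eq:best}, $\bar U(w)=U(w)$.
\end{proof}

\end{document}
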